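# Optimal Rademacher learning rates for iterated random functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the best learning rate that the Rademacher complexity can guarantee when the training data form one trajectory of a contractive iterated random function. Let $\ell_F\in[1/2,1)$ be the mean contraction factor, $\tau=1/(1-\ell_F)$, and $R\in[n^{-1/2},\tau^{-1/2}]$ the complexity. At confidence level $1-\delta$ the rate is
$$R\sqrt{\tau\log\big(e/(R\sqrt\tau)\big)}+1\wedge\sqrt{\tau\log(1/\delta)/n}.$$
Approximate empirical risk minimization attains it from every initial distribution, and no algorithm does better. This corrects the complexity term and improves the confidence term in a theorem of Sandrić. Contractivity is not needed: we prove matching upper and lower bounds for every speed at which a Markov chain may forget its starting point in the Wasserstein sense. We also prove a localized version, which gives optimal fast rates.

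## 1. Introduction

Let $\mathsf X$ and $\mathsf Y$ be spaces of inputs and outputs, $\mathscr H\subseteq\mathsf Y^{\mathsf X}$ a hypothesis class, and $\mathcal L:\mathsf Y\times\mathsf Y\to[0,\infty)$ a loss function. Observations lie in a complete separable metric space $\mathsf Z\subseteq\mathsf X\times\mathsf Y$ with metric $\mathrm d\le1$. We write $\mathcal L_h(x,y)=\mathcal L(h(x),y)$. A learning algorithm is a measurable, possibly randomized, rule that selects an element of $\mathscr H$ from a sample $Z_0,\dots,Z_{n-1}$. If the sample comes from a Markov chain with invariant law $\pi$, the aim is to make the excess risk
$$\mathrm{ex}(h)=\mathrm{er}_\pi(h)-\inf_{h'\in\mathscr H}\mathrm{er}_\pi(h'),\qquad \mathrm{er}_\pi(h)=\pi(\mathcal L_h),$$
small with high probability. The basic model is the following [8].

**Definition 1.1.** Let $F:\mathsf Z\times\Theta\to\mathsf Z$ be measurable, and let $\vartheta_1,\vartheta_2,\dots$ be i.i.d. elements of $\Theta$, independent of $Z_0$. The Markov chain $Z_j=F(Z_{j-1},\vartheta_j)$ is called an *iterated random function*.

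Such a chain may be reducible and may fail to converge in total variation, so results for $\beta$-mixing data do not apply. Sandrić [22, Theorem 2.1] considers maps $F$ that contract on average by a factor $\ell_F<1$, and bounded Lipschitz losses. For normalized losses and a stationary start, that theorem states that $\varepsilon$-approximate empirical risk minimization has excess risk below
$$4\mathcal R_{n,\pi}(\mathscr H)+4\varepsilon\quad\text{with probability at least}\quad1-2e^{-2n\varepsilon^2(1-\ell_F)^2},\tag{1.1}$$
where $\mathcal R_{n,\pi}$ is the Rademacher complexity along the trajectory. It makes the same claim for $4\hat{\mathcal R}_n(\mathscr H)+6\varepsilon$, with the empirical complexity.

This article finds the optimal form of that result.

- The exponent is of order $n\varepsilon^2(1-\ell_F)$ rather than $n\varepsilon^2(1-\ell_F)^2$, and the empirical bound holds for every initial distribution.
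- The complexity term in (1.1) is false as stated (Remark 2.5). We identify the correct term and show that no algorithm improves on it.
- Contractivity is replaced by an arbitrary rate of forgetting, and the bounds are optimal for each such rate.
- The same holds after localization, where rates faster than $n^{-1/2}$ appear.

## 2. Main results

Let $\{Z_j\}_{j\ge0}$ be a time-homogeneous Markov chain on $\mathsf Z$ with kernel $\mathcal P$, and let $\mathbb P^\mu$ be its law when $Z_0\sim\mu$. The dynamical assumption of [22] is:

**(A1)** The chain is an iterated random function, $F(\cdot,\theta)$ is $\ell(\theta)$-Lipschitz, and $\ell_F=\mathbb E[\ell(\vartheta_1)]<1$.

A *profile* is a nonincreasing sequence $\rho=(\rho_j)_{j\ge0}$ in $[0,1]$ with $\rho_0=1$. We use a weaker assumption:

**(A1′)** The chain has an invariant law $\pi$. For all $z,\bar z\in\mathsf Z$, some coupling of $\mathbb P^z$ and $\mathbb P^{\bar z}$ satisfies $\mathbb E[\mathrm d(Z_j,\bar Z_j)]\le\rho_j$ for all $j\ge0$.

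Under (A1), $\pi$ exists [22, Section 2], and running two copies with the same noise gives (A1′) with $\rho_j=\ell_F^j$. Our assumption on the losses is that of [22], after division by the constant $\ell_{\mathscr H}$ used there:

**(A2)** Every $\mathcal L_h$ is $1$-Lipschitz and takes values in $[0,1]$.

Put $\widehat{\mathrm{er}}_n(h)=\frac1n\sum_{i<n}\mathcal L_h(Z_i)$. An *$\varepsilon$-ERM* is an algorithm whose output $\hat h$ satisfies $\widehat{\mathrm{er}}_n(\hat h)\le\inf_h\widehat{\mathrm{er}}_n(h)+\varepsilon$. Let $\sigma_i$ be independent uniform signs, independent of everything else. For a class $\mathscr G$ of functions on $\mathsf Z$, set
$$\hat{\mathcal R}_n(\mathscr G)=\mathbb E^\sigma\sup_{g\in\mathscr G}\frac1n\sum_{i<n}\sigma_ig(Z_i),\qquad\mathcal R_{n,\pi}(\mathscr G)=\mathbb E^\pi\hat{\mathcal R}_n(\mathscr G).$$
As an argument of these quantities, $\mathscr H$ stands for $\{\mathcal L_h:h\in\mathscr H\}$.

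The profile enters the rates through two functions. For $r\ge0$, $s>0$ and $\kappa\in(0,1]$, let
$$\Psi(r)=\sup_{k\ge1}\min\{r\sqrt k,\rho_{k-1}\},\qquad\Gamma_\kappa(s)=\int_0^1\kappa\wedge\rho_{\lfloor u^2/s^2\rfloor}\,du,\qquad\Gamma=\Gamma_1.$$
For i.i.d. data we may take $\rho=(1,0,0,\dots)$, and then $\Psi(r)=1\wedge r$ and $\Gamma(s)=1\wedge s$.

**Theorem 2.1.** *Assume (A1′) and (A2), and put $R=\min\{\mathcal R_{n,\pi}(\mathscr H),\hat{\mathcal R}_n(\mathscr H)\}$. For every initial law $\mu$ and every $t\ge1$, with $\mathbb P^\mu$-probability at least $1-3e^{-t}$,*
$$\sup_{h\in\mathscr H}|\widehat{\mathrm{er}}_n(h)-\mathrm{er}_\pi(h)|\le9\Psi(R)+182\,\Gamma\big(\sqrt{t/n}\big).$$
*On this event every $\varepsilon$-ERM satisfies $\mathrm{ex}(\hat h)\le\varepsilon+18\Psi(R)+364\,\Gamma(\sqrt{t/n})$.*

For the localized version, suppose that some $h^*\in\mathscr H$ minimizes $\mathrm{er}_\pi$. For $\alpha\in(0,1]$, define
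$$\mathscr G_\alpha=\Big\{\frac{\alpha}{\alpha\vee\mathrm{ex}(h)}(\mathcal L_h-\mathcal L_{h^*}):h\in\mathscr H\Big\},$$
and write
$$\Phi(r,\kappa,s)=\big(\kappa\wedge\Psi(r)\big)+\Gamma_\kappa(s).$$

We use the min–max median-of-means algorithm of [12]. Let $q$ be the smallest odd integer with $q\ge8t$, and cut the beginning of the sample into $q$ consecutive blocks of length $\lfloor n/q\rfloor$. Let $\mathrm M(h,h')$ be the median of the $q$ block averages of $\mathcal L_h-\mathcal L_{h'}$. The algorithm returns $\tilde h$ minimizing $\sup_{h'}\mathrm M(\cdot,h')$ up to an error $\varepsilon$. It does not use $\rho$.

**Theorem 2.2.** *Assume (A1′) and (A2). Let $t\ge1$, $\alpha\in(0,1]$, $\kappa\in[\sqrt\alpha,1]$ and $r\ge0$ satisfy*
$$\mathcal R_{n,\pi}(\mathscr G_\alpha)\le r,\qquad\sup_{g\in\mathscr G_\alpha}\pi(g^2)\le\kappa^2,\qquad\Phi\big(r,\kappa,\sqrt{t/n}\big)\le10^{-4}\alpha.$$
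*Then $q\le n$, and $\mathbb P^\mu(\mathrm{ex}(\tilde h)\le\alpha+2\varepsilon)\ge1-e^{-t}$ for every $\mu$.*

Both theorems are optimal for every profile.

**Theorem 2.3.** *Let $\rho$ be a profile, $n\ge1$, $t\ge4$, $\kappa\in(0,1]$ and $r\ge\kappa/\sqrt n$. There exist finite $\mathsf Z$, $\Theta$ and $\mathscr H$, a loss, a map $F$, and a finite family of laws for $\vartheta_1$ with the following properties.*

*(i) Under each law, (A1′) holds with profile $\rho$, (A2) holds, $0\le\mathcal L_h\le\kappa$ for all $h$, and $\mathcal R_{n,\pi}(\mathscr H)\le r$. If $\rho_j=\ell^j$ with $\ell<1$, then (A1) holds with $\ell_F\le\ell$.*

*(ii) For every learning algorithm $\mathcal A$, one of the laws gives*
$$\mathbb P^\pi\Big(\mathrm{ex}\big(\mathcal A(Z_0,\dots,Z_{n-1})\big)\ge\tfrac1{512}\Phi\big(r,\kappa,\sqrt{t/n}\big)\Big)>3e^{-t}.$$

Since $\Phi(r,1,s)=\Psi(r)+\Gamma(s)$, the case $\kappa=1$ matches Theorem 2.1 at the same confidence level.

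For general $\kappa$, these problems satisfy $\sup_{\mathscr G_\alpha}\pi(g^2)\le\kappa^2$. They also satisfy $\mathcal R_{n,\pi}(\mathscr G_\alpha)\le r$, because $\mathscr G_\alpha$ is obtained by shrinking the elements of the class $\{\mathcal L_h-\mathcal L_{h^*}\}$, which contains $0$. Thus, in the common range of Theorems 2.2 and 2.3, accuracy $\alpha$ can be guaranteed if $\Phi\le10^{-4}\alpha$ and cannot be guaranteed if $\Phi>512\alpha$.

Optimality is meant in the minimax sense, so a particular class may admit a better bound. The restriction $r\ge\kappa/\sqrt n$ is mild: the two constant functions $0$ and $\kappa$ already have complexity of this order.

We now return to the setting of [22]. Put $\psi(x)=x\sqrt{\log(e/x)}$ for $0<x\le1$, with $\psi(0)=0$ and $\psi(x)=1$ for $x>1$.

**Corollary 2.4.** *Assume (A1) and (A2), and let $\tau=1/(1-\ell_F)$. For all $\mu$ and $\varepsilon>0$, every $\varepsilon$-ERM satisfies*
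$$\mathbb P^\mu\big(\mathrm{ex}(\hat h)\le18\,\psi(R\sqrt\tau)+365\,\varepsilon\big)\ge1-3e^{-n\varepsilon^2(1-\ell_F)}.$$
*If $\ell_F\ge1/2$, both terms are optimal up to universal constants, since for $\rho_j=\ell_F^j$,*
$$\tfrac12\psi(r\sqrt\tau)\le\Psi(r)\le\psi(r\sqrt\tau),\qquad\tfrac14(1\wedge s\sqrt\tau)\le\Gamma(s)\le1\wedge s\sqrt\tau.\tag{2.1}$$

**Remark 2.5.** Apply Theorem 2.3 with $\rho_j=2^{-j}$, $\kappa=1$, $r=n^{-1/2}$ and $t=4$. By (2.1), every algorithm has excess risk at least $c\sqrt{(\log n)/n}$ with probability above $3e^{-4}>0.054$ under one of the laws. But (1.1) with $\varepsilon=3/\sqrt n$ would bound the excess risk by $16/\sqrt n$ outside probability $2e^{-9/2}<0.023$. Hence (1.1) fails for large $n$, whatever constants replace the two factors $4$.

The empirical version fails too, since $\hat{\mathcal R}_n\le50/\sqrt n$ outside probability $0.02$. The gap is in [22, Lemma 4.2], which applies i.i.d. symmetrization to the chain. Exchanging single observations with those of an independent copy does not preserve the law of a trajectory.

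**Example 2.6 (contraction of a fractional moment).** Suppose only that $\lambda=\mathbb E[\ell(\vartheta_1)^p]<1$ for some $p\in(0,1]$, so that $\ell_F$ may be infinite. Then (A1) holds for the metric $\mathrm d^p\ge\mathrm d$. Hence Corollary 2.4 holds with $\lambda$ in place of $\ell_F$.

**Example 2.7 (polynomial forgetting).** Let $c_i>0$ with $\sum_ic_i=1$. Equip $[0,1]^{\mathbb N_0}$ with the metric $\sum_ic_i|x_i-\bar x_i|$, and let $F(x,\theta)=(\theta,x_0,x_1,\dots)$. This covers Lipschitz losses of the linear process $\sum_ic_i\vartheta_{n-i}$, and (A1′) holds with $\rho_j=\sum_{i\ge j}c_i$. If $\rho_j=(j+1)^{-a}$, then for $r,s\le1$, with constants depending on $a$,
$$\Psi(r)\asymp r^{2a/(2a+1)},\qquad\Gamma(s)\asymp\begin{cases}s,&a>1/2,\\ s\log(e/s),&a=1/2,\\ s^{2a},&0<a<1/2.\end{cases}$$
So the confidence term keeps its i.i.d. order even for some nonsummable profiles, while the complexity term loses a power for every $a$.

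**Example 2.8 (fast rates).** Let $\rho_j=(1-1/\tau)^j$ with $\tau\ge2$. Bernstein's condition $\pi((\mathcal L_h-\mathcal L_{h^*})^2)\le\mathrm{ex}(h)$ allows $\kappa=\sqrt\alpha$. Take the parametric local complexity $r=\sqrt{\alpha D/n}$, where $D\ge1$. Put $s=\sqrt{t/n}$ and suppose that $x=\tau(D+t)/n\le1$.

For every $j$ we have $\Phi\le(r+\kappa s)\sqrt j+2\rho_j$. Taking $j=\lceil\tau\log(4\cdot10^4/\alpha)\rceil$ shows that Theorem 2.2 applies when $Cx\log(e/x)\le\alpha\le1$. Conversely, $k=\lceil\frac\tau2\log(e/\kappa)\rceil$ satisfies $\rho_{k-1}\ge\kappa/e$, so $\Phi\ge e^{-1}\min\{\kappa,(r+\kappa s)\sqrt k\}$. This exceeds $512\alpha$ when $\alpha\le cx\log(e/x)$. The threshold is therefore of order $x\log(e/x)$.

## 3. Literature review

The closest work is [22], from which we take the model and the question. Learnability for chains that contract in the Wasserstein distance, without irreducibility, was studied earlier in [23]. Rademacher bounds are known for $\beta$-mixing sequences [16], through the independent blocks of Yu [25], and for regenerative chains [4]. Fast rates under mixing assumptions appear in [2, 5, 6]. Assumption (A1) implies neither $\beta$-mixing nor regeneration. We know of no earlier matching bounds in terms of the Rademacher complexity under (A1) or (A1′).

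Martingale concentration inequalities for Lipschitz functions of dependent sequences are given in [21, 9, 7, 10], and recently by Alquier and Doukhan [1]. Applied one step at a time under (A1), this method gives the factor $(1-\ell_F)^2$ of (1.1). For uniformly ergodic chains, Paulin [18] groups observations into blocks to obtain a linear dependence on the mixing time. Our Lemma 4.3 combines such grouping with the dyadic induction developed for partial sums by Peligrad and Utev [19] and by Peligrad, Utev and Wu [20]. The function $\Gamma$ is a truncated form of the Maxwell–Woodroofe series that occurs there, and (4.5) is a variant of their variance bound.

To pass from one sign per block to one sign per observation we use Maurer's inequality [15]. Navarro, Rozada, Marques and Segarra [17] also use vector contraction for this purpose, for finite chains. Localization is in the spirit of [3, 11]. The proof of Theorem 2.2 adapts the median-of-means analysis of Lugosi and Mendelson [14] and of Lecué and Lerasle [12]. The lower bounds apply the testing methods of Assouad and Le Cam [24] to the sliding-window problems constructed in Section 4.3.

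## 4. Proofs of the main results

Products of $\mathsf Z$ carry the metric $\sum_i\mathrm d(z_i,\bar z_i)$. All suprema below are over bounded equi-Lipschitz families, so they are Lipschitz and hence measurable. We use three standard facts.

- *Symmetrization* [13]. For independent $Y_b$ and uniformly bounded $f_{b,h}$,
$$\mathbb E\sup_h\pm\sum_b\big(f_{b,h}(Y_b)-\mathbb Ef_{b,h}(Y_b)\big)\le2\,\mathbb E\sup_h\sum_b\sigma_bf_{b,h}(Y_b).$$
- *Contraction* [13]. For bounded $A\subset\mathbb R^n$ and $L$-Lipschitz $\phi:\mathbb R\to\mathbb R$,
$$\mathbb E\sup_{y\in A}\sum_i\sigma_i\phi(y_i)\le L\,\mathbb E\sup_{y\in A}\sum_i\sigma_iy_i.$$
- *Vector contraction* [15]. If the sets $I_b$ partition the coordinates and each $\phi_b:\mathbb R^{I_b}\to\mathbb R$ is $L$-Lipschitz for the Euclidean norm, then
$$\mathbb E\sup_{y\in A}\sum_b\sigma_b\phi_b(y_{I_b})\le\sqrt2L\,\mathbb E\sup_{y\in A}\sum_i\sigma_iy_i.$$

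Let $N_\kappa$ be a random variable in $\{1,2,\dots,\infty\}$ with $\mathbb P(N_\kappa>j)=1\wedge(\rho_j/\kappa)$. Integrating the tail gives
$$\Gamma_\kappa(s)=\kappa\,\mathbb E\big[1\wedge s\sqrt{N_\kappa}\big],\qquad\sum_{j<m}\kappa\wedge\rho_j=\kappa\,\mathbb E[N_\kappa\wedge m].\tag{4.1}$$
Hence $\Gamma_\kappa$ is nondecreasing, equals $\kappa$ on $[1,\infty)$, and satisfies $\Gamma_\kappa(cs)\le c\,\Gamma_\kappa(s)$ for $c\ge1$. Moreover,
$$\kappa\wedge\rho_m\le\frac1m\sum_{j<m}\kappa\wedge\rho_j\le\Gamma_\kappa(m^{-1/2}).\tag{4.2}$$
We write $T_m=\sum_{j<m}\rho_j$. In Sections 4.1 and 4.2 we assume (A1′) and (A2).

### 4.1. Uniform convergence

Let $I_1<\dots<I_q$ be finite intervals of nonnegative integers, and put $\mathbf Z_b=(Z_i)_{i\in I_b}$. Let $\mathbf Y_1,\dots,\mathbf Y_q$ be independent, with $\mathbf Y_b$ distributed as $\mathbf Z_b$ under $\mathbb P^\pi$. For a Lipschitz function $G$ of the $q$ blocks, define
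$$G_b(x_1,\dots,x_b)=\mathbb E\,G(x_1,\dots,x_b,\mathbf Y_{b+1},\dots,\mathbf Y_q),$$
$$D_b=G_b(\mathbf Z_{\le b})-\mathbb E^\mu[G_b(\mathbf Z_{\le b})\mid\mathbf Z_{<b}],\qquad U_b=\mathbb E^\mu[G_b(\mathbf Z_{\le b})\mid\mathbf Z_{<b}]-G_{b-1}(\mathbf Z_{<b}).$$
The $D_b$ are martingale differences, and
$$G(\mathbf Z)=\mathbb E\,G(\mathbf Y)+\sum_{b=1}^qD_b+\sum_{b=1}^qU_b.\tag{4.3}$$
The term $U_1$ is a constant, and it vanishes if $\mu=\pi$.

**Lemma 4.1.** *If $G$ is $1$-Lipschitz, then $|U_b|\le T_{|I_b|}$. If, in addition, at least $k$ integers lie between $I_{b-1}$ and $I_b$, then $|U_b|\le|I_b|\rho_k$.*

*Proof.* For $1$-Lipschitz $H$ on $\mathsf Z^m$, any law $\nu$ and any $k\ge0$,
$$|\mathbb E^\nu H(Z_k,\dots,Z_{k+m-1})-\mathbb E^\pi H(Z_k,\dots,Z_{k+m-1})|\le\sum_{j=k}^{k+m-1}\rho_j.$$
Indeed, (A1′) gives this bound for two deterministic starting points, and we integrate against $\nu\otimes\pi$.

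By the Markov property, given $\mathbf Z_{<b}$ the block $\mathbf Z_b$ is distributed as $(Z_k,\dots,Z_{k+|I_b|-1})$ under some initial law, with $k=0$ in the first assertion. Apply the bound to $H=G_b(\mathbf Z_{<b},\cdot)$, whose stationary mean is $G_{b-1}(\mathbf Z_{<b})$. ∎

**Lemma 4.2.** *Let $(a_m)$ be nondecreasing, with $a_1\le\kappa/2$ and $a_{2m}\le\sqrt2a_m+\sum_{j<m}\kappa\wedge\rho_j$ for all $m$. Then $a_m\le8m\,\Gamma_\kappa(m^{-1/2})$.*

*Proof.* Let $J\ge0$ be minimal with $2^J\ge m$, and put $M=N_\kappa\wedge m$. Iteration and (4.1) give
$$2^{-J/2}a_{2^J}\le\frac\kappa2+\kappa\,\mathbb E\sum_{j<J}2^{-(j+1)/2}(M\wedge2^j).$$
Split the sum according to whether $2^j\le M$. The two geometric series total at most $2\sqrt M/(\sqrt2-1)\le5\sqrt M$. Since $M\ge1$ and $2^J\le2m$,
$$a_m\le5.5\sqrt{2m}\,\kappa\,\mathbb E\sqrt M\le8m\,\Gamma_\kappa(m^{-1/2}).\qquad∎$$

**Lemma 4.3.** *For $1$-Lipschitz $G$ on $\mathsf Z^n$, every $\mu$ and every $t\ge1$,*
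$$\mathbb P^\mu\Big(G(Z_0,\dots,Z_{n-1})>\mathbb E^\pi G+26\,n\,\Gamma\big(\sqrt{t/n}\big)\Big)\le e^{-t}.$$

*Proof.* For bounded $W$, let $\|W\|_*$ be the least $a\ge0$ such that $\mathbb Ee^{\lambda(W-\mathbb EW)}\le e^{\lambda^2a^2/2}$ for all real $\lambda$. By Hölder's inequality this is a seminorm. By Hoeffding's lemma it is at most half the length of the range of $W$.

Let $a_m$ be the supremum of $\|H(Z_0,\dots,Z_{m-1})\|_*$ over all initial laws and all $1$-Lipschitz $H$. This sequence is nondecreasing, and $a_m\le m/2$.

Apply (4.3) to a $1$-Lipschitz function of the first $q$ consecutive blocks of length $m$. Given $\mathbf Z_{<b}$, the variable $D_b$ is a centered $1$-Lipschitz function of $m$ consecutive states of the chain. Successive conditioning therefore gives
$$\Big\|\sum_bD_b\Big\|_*\le\sqrt q\,a_m.\tag{4.4}$$
Take $q=2$. Since $U_1$ is constant and $|U_2|\le T_m$, we obtain $a_{2m}\le\sqrt2a_m+T_m$. Lemma 4.2 yields $a_m\le8m\,\Gamma(m^{-1/2})$.

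Put $\gamma=\Gamma(\sqrt{t/n})$. If $t\ge n$, then $\gamma=1$ and the claim is trivial. Otherwise take $m=\lceil n/t\rceil$ and $q=\lceil n/m\rceil$, and regard $G$ as a function of $qm$ variables. Then
$$tm\le2n,\qquad(q-1)m\le n,\qquad qm\le2n,\qquad T_m\le m\gamma,\qquad a_m\le8m\gamma.$$
Under $\mathbb P^\pi$, (4.3) gives $|\mathbb E^\pi G-\mathbb EG(\mathbf Y)|\le(q-1)T_m\le n\gamma$. Under $\mathbb P^\mu$, we have $\sum_b|U_b|\le2n\gamma$. By (4.4) and Chernoff's bound, with probability at least $1-e^{-t}$,
$$\sum_bD_b\le\sqrt{2tq}\,a_m\le8\gamma\sqrt{2(tm)(qm)}\le23n\gamma.$$
Adding the three estimates proves the lemma. ∎

Put $\varphi_\pm=\sup_h\pm(\widehat{\mathrm{er}}_n(h)-\mathrm{er}_\pi(h))$ and $\Delta=\max_\pm\mathbb E^\pi\varphi_\pm$. For $1\le k\le n$, cut $\{0,\dots,n-1\}$ into consecutive intervals $I_b$ of length $k$, the last one possibly shorter, and set
$$B_k=\mathbb E^\sigma\sup_h\frac1n\sum_b\sigma_b\sum_{i\in I_b}\mathcal L_h(Z_i).$$
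The functions $n\varphi_\pm$ and $nB_k$ of the sample are $1$-Lipschitz.

**Lemma 4.4.** *For every sample, $B_k\le\sqrt{2k}\,\hat{\mathcal R}_n(\mathscr H)$. Moreover, either $\Delta\le9\rho_n$, or some nonrandom $k\in\{1,\dots,n\}$ satisfies*
$$\Delta\le\min\{6\,\mathbb E^\pi B_k,\ 9\rho_{k-1}\}.$$
*In particular, $\Delta\le9\Psi(\mathcal R_{n,\pi}(\mathscr H))+9\rho_n$.*

*Proof.* A sum of at most $k$ coordinates is $\sqrt k$-Lipschitz for the Euclidean norm, so vector contraction gives the first claim.

Let $J$ be the set of odd block indices or the set of even ones, and put $n_J=\sum_{b\in J}|I_b|$. Consider the $1$-Lipschitz functions
$$G=\sup_h\pm\sum_{b\in J}\sum_{i\in I_b}\big(\mathcal L_h(z_i)-\mathrm{er}_\pi(h)\big),\qquad H=\mathbb E^\sigma\sup_h\sum_{b\in J}\sigma_b\sum_{i\in I_b}\mathcal L_h(z_i).$$
Successive blocks of $J$ are separated by $k$ integers. By (4.3) and Lemma 4.1, making these blocks independent changes the stationary mean of $G$, or of $H$, by at most $n_J\rho_k$. Symmetrizing the independent blocks gives
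$$\mathbb E^\pi G\le\mathbb EG(\mathbf Y)+n_J\rho_k\le2\,\mathbb EH(\mathbf Y)+n_J\rho_k\le2\,\mathbb E^\pi H+3n_J\rho_k.$$
Jensen's inequality in the signs outside $J$ gives $H\le nB_k$. Summing over the two choices of $J$, we obtain
$$\Delta\le4\,\mathbb E^\pi B_k+3\rho_k\qquad(1\le k\le n).$$

If $\Delta>9\rho_n$, let $k$ be minimal with $9\rho_k<\Delta$. Since $\Delta\le1=\rho_0$, we have $1\le k\le n$. Then $\Delta\le9\rho_{k-1}$ and $\Delta\le4\,\mathbb E^\pi B_k+\Delta/3$, as required. The last claim follows because $6\sqrt2\le9$. ∎

*Proof of Theorem 2.1.* Put $\gamma=\Gamma(\sqrt{t/n})$. By (4.2), $\rho_n\le\gamma$, so in the first case of Lemma 4.4 we have $\Delta\le9\gamma$.

In the second case, apply Lemma 4.3 to $-nB_k$. With probability at least $1-e^{-t}$,
$$\mathbb E^\pi B_k\le B_k+26\gamma\le\sqrt{2k}\,\hat{\mathcal R}_n(\mathscr H)+26\gamma.$$
Also $\mathbb E^\pi B_k\le\sqrt{2k}\,\mathcal R_{n,\pi}(\mathscr H)$. On this event, therefore,
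$$\Delta\le\min\{9R\sqrt k+156\gamma,\ 9\rho_{k-1}\}\le9\Psi(R)+156\gamma.$$

In either case, Lemma 4.3 applied to $n\varphi_+$ and $n\varphi_-$ gives $\max_\pm\varphi_\pm\le\Delta+26\gamma$ outside probability $2e^{-t}$. This proves the first assertion. The second follows from $\mathrm{ex}(\hat h)\le\varepsilon+\varphi_++\varphi_-$. ∎

### 4.2. Localization

*Proof of Theorem 2.2.* Write $c=10^{-4}$ and $s=\sqrt{t/n}$. Every $g\in\mathscr G_\alpha$ is $2$-Lipschitz with $|g|\le1$.

*Step 1: parameters.* Since $\kappa\ge\alpha$, the hypothesis gives $\Psi(r)\le c\alpha$. Since $\Gamma_\kappa(s)\ge\kappa(1\wedge s)$, it also gives $s\le c$. Hence $q\le10t\le n$, and $m=\lfloor n/q\rfloor$ satisfies $qm\ge n/2$ and $m^{-1/2}\le5s$. Thus
$$\gamma:=\Gamma_\kappa(m^{-1/2})\le5c\alpha.$$
Let $K$ be the number of indices $j<m$ with $\rho_j>\kappa$. The definition of $\Gamma_\kappa$ gives $\gamma\ge\kappa\sqrt{K/m}$. By (4.2) and $\kappa^2\ge\alpha$,
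$$\rho_m\le T_m/m\le K/m+\gamma\le\gamma^2/\alpha+\gamma\le6c\alpha.$$

*Step 2: a single function.* Fix $g\in\mathscr G_\alpha$, and put $S_i=\sum_{j<i}(g(Z_j)-\pi(g))$ under $\mathbb P^\pi$. For $i\le m$, let $W=\mathbb E^\pi[S_{m+i}-S_m\mid Z_0,\dots,Z_{m-1}]$. The variables $S_m$ and $S_{m+i}-S_m-W$ are orthogonal, and the second has $L^2$ norm at most $\|S_i\|_2$. Also,
$$\|W\|_2\le\sum_{j=1}^i\|\mathcal P^jg-\pi(g)\|_{L^2(\pi)}\le\sum_{j=1}^i\kappa\wedge2\rho_j\le2\sum_{j<m}\kappa\wedge\rho_j.$$
This argument works for every $m$, so Lemma 4.2 applies to $a_m=\frac12\max_{i\le m}\|S_i\|_2$. Hence
$$\|S_m\|_2\le16m\gamma.\tag{4.5}$$

*Step 3: the number of atypical blocks.* Use the $q$ blocks of the algorithm. For $x\in\mathsf Z^m$, put $\bar g(x)=\frac1m\sum_ig(x_i)-\pi(g)$. Let $\chi(y)=1\wedge(2|y|/\alpha)$ and
$$V(x_1,\dots,x_q)=\sup_{g\in\mathscr G_\alpha}\sum_b\chi(\bar g(x_b)).$$
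By (4.5), $\mathbb E\chi(\bar g(\mathbf Y_b))\le32\gamma/\alpha\le160c$. Symmetrization and contraction give
$$\mathbb EV(\mathbf Y)\le160cq+\frac4\alpha\,\mathbb E\sup_g\sum_b\sigma_b\bar g(\mathbf Y_b)\le160cq+\frac4\alpha\sum_\pm\mathbb E\sup_g\pm\sum_b\bar g(\mathbf Y_b).$$
For the last inequality, condition on the signs, separate the positive from the negative ones, and restore the missing centered terms by Jensen's inequality.

The class $\{(1+g)/2:g\in\mathscr G_\alpha\}$ satisfies (A2). Its complexity at sample size $qm$ is at most $nr/(2qm)\le r$, because $n\mathcal R_{n,\pi}$ is nondecreasing in $n$ by Jensen's inequality. So Lemmas 4.1 and 4.4 give
$$\mathbb E\sup_g\pm\sum_b\bar g(\mathbf Y_b)\le\mathbb E^\pi\sup_g\pm\sum_b\bar g(\mathbf Z_b)+\frac{2qT_m}m\le18q\big(\Psi(r)+\rho_{qm}\big)+12cq\alpha\le138cq\alpha.$$
Therefore $\mathbb EV(\mathbf Y)\le1264cq$.

Now apply (4.3) to $V$ under $\mathbb P^\mu$. As $V$ is $4/(\alpha m)$-Lipschitz, $\sum_b|U_b|\le24cq$. Changing one block changes $V$ by at most $1$, so each $D_b$ conditionally lies in an interval of length $1$. The Azuma–Hoeffding inequality gives $\mathbb P^\mu(\sum_bD_b>q/4)\le e^{-q/8}\le e^{-t}$. Outside this event,
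$$V(\mathbf Z)\le q/4+1288cq<q/2.$$

*Step 4: conclusion.* If $V(\mathbf Z)<q/2$, then for each $g$ more than half of the blocks satisfy $|\bar g(\mathbf Z_b)|<\alpha/2$. Undoing the normalization in $\mathscr G_\alpha$, we get
$$|\mathrm M(h,h^*)-\mathrm{ex}(h)|\le\tfrac12\big(\alpha\vee\mathrm{ex}(h)\big)\qquad\text{for all }h\in\mathscr H.$$
Hence $\mathrm M(h^*,h)=-\mathrm M(h,h^*)\le\alpha/2$ for all $h$. The choice of $\tilde h$ then gives $\mathrm M(\tilde h,h^*)\le\alpha/2+\varepsilon$. If $\mathrm{ex}(\tilde h)>\alpha$, the last display yields $\mathrm{ex}(\tilde h)/2\le\alpha/2+\varepsilon$. ∎

### 4.3. Lower bounds

**Lemma 4.5.** *Let $\eta_1,\dots,\eta_k$ be i.i.d. signs with mean $\beta$, and put $w_k(\beta)=\mathbb E\sin(k^{-1/2}\sum_j\eta_j)$. Then $w_k$ is odd, and $w_k'(\beta)\ge\sqrt k/4$ for $|\beta|\le1/(2\sqrt k)$.*

*Proof.* With $u=k^{-1/2}$, we have $w_k(\beta)=\operatorname{Im}(\cos u+i\beta\sin u)^k$, which is odd in $\beta$. Using $\sin u\ge5u/6$ and $\cos y\ge1-y^2/2$,
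$$w_k'(\beta)=k\sin u\;\mathbb E\cos\Big(u\sum_{j=1}^{k-1}\eta_j\Big)\ge\frac56\sqrt k\Big(1-\frac{k+k^2\beta^2}{2k}\Big)\ge\frac5{16}\sqrt k.\qquad∎$$

*Proof of Theorem 2.3.* We use a sliding window of length $k\le n$, where $\rho_{k-1}>0$. For finite $\Theta$, let $\mathsf X=\Theta^k$ and
$$F(x,\theta)=(\theta,x_0,\dots,x_{k-2}),\qquad\mathrm d(x,\bar x)=\rho_{\min\{i:\,x_i\ne\bar x_i\}}\quad(x\ne\bar x).$$
This is an ultrametric. Two copies driven by the same noise agree in their first $j\wedge k$ coordinates after $j$ steps. So (A1′) holds for every noise law $\nu$, with $\pi=\nu^{\otimes k}$. If $\rho_j=\ell^j$, each $F(\cdot,\theta)$ is $\ell$-Lipschitz.

Take $\mathsf Y=[0,1]$, $\mathcal L(y,y')=|y-y'|$ and $\mathsf Z=\mathsf X\times\{0\}$, which we identify with $\mathsf X$. Then $\mathcal L_h=h$. A stationary sample can be written as $Z_i=(\vartheta_i,\dots,\vartheta_{i-k+1})$, so it is a function of $n+k-1\le2n$ independent draws from $\nu$.

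The Kullback–Leibler divergence between signs with means $\beta$ and $-\beta$ is
$$\beta\log\frac{1+\beta}{1-\beta}\le3\beta^2\qquad(0\le\beta\le1/2).\tag{4.6}$$
Put $a=\kappa\wedge\Psi(r)$ and $\gamma=\Gamma_\kappa(\sqrt{t/n})$, so that $\Phi=a+\gamma$.

*Case 1: $a>\gamma$.* By (4.2), $a>\kappa\wedge\rho_n$. Hence $a=\min\{\kappa,r\sqrt k,\rho_{k-1}\}$ for some $k\le n$, and we use this $k$. Let
$$p=\lceil n/k\rceil\le2n/k,\qquad\beta=\frac1{8\sqrt k},\qquad\Theta=\{1,\dots,p\}\times\{-1,1\}.$$
For $u,v\in\{-1,1\}^p$ and $x=((\xi_j,y_j))_{j<k}$, define the noise laws and the hypotheses by
$$\nu_v(\xi,y)=\frac{1+\beta v_\xi y}{2p},\qquad h_u(x)=\frac a2\Big(1-\sin\Big(k^{-1/2}\sum_{j<k}u_{\xi_j}y_j\Big)\Big).$$
Each $h_u$ takes values in $[0,a]$, and distinct points are at distance at least $\rho_{k-1}\ge a$. So (A2) holds.

To bound the complexity, write $\vartheta_l=(\xi_l,y_l)$ for $-k<l<n$. Let $W_l$ be the sum of the $\sigma_i$ with $0\le i<n$ and $l\le i<l+k$. Contraction gives
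$$\mathcal R_{n,\pi}(\mathscr H)\le\frac a{2n\sqrt k}\,\mathbb E\sup_u\sum_lW_lu_{\xi_l}y_l=\frac a{2n\sqrt k}\sum_{j=1}^p\mathbb E\Big|\sum_lW_ly_l\mathbf 1_{\{\xi_l=j\}}\Big|.$$
We have $\sum_l\mathbb EW_l^2=nk$ and $\mathbb E(\sum_lW_l)^2=nk^2$. For fixed $j$, the variables $y_l\mathbf 1_{\{\xi_l=j\}}$ are i.i.d. and independent of the signs, with mean $\beta v_j/p$ and second moment $1/p$. Each inner sum therefore has second moment at most $nk/p+nk^2\beta^2/p^2\le2nk/p$. Consequently
$$\mathcal R_{n,\pi}(\mathscr H)\le\frac a2\sqrt{2p/n}\le\frac a{\sqrt k}\le r,$$
which proves (i).

Let $\mathrm H(u,v)$ be the fraction of coordinates in which $u$ and $v$ differ. Under $\nu_v$, the sign $u_\xi y$ has mean $\beta(1-2\mathrm H(u,v))$. By Lemma 4.5, $h_v$ is optimal and
$$\mathrm{ex}(h_u)=\frac a2\Big(w_k(\beta)-w_k\big(\beta(1-2\mathrm H(u,v))\big)\Big)\ge\frac a{32}\,\mathrm H(u,v).$$

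If $v$ and $v'$ differ in one coordinate, (4.6) bounds the divergence between the two sample laws by $6n\beta^2/p\le3/32$. By Pinsker's inequality, their total variation distance is less than $1/4$.

Draw $v$ uniformly and let $h_{\hat u}$ be the output of $\mathcal A$. Pairing each $v$ with its neighbor in coordinate $j$ shows that $\mathbb P(\hat u_j\ne v_j)\ge\frac12(1-\frac14)=\frac38$. Thus $\mathbb E\,\mathrm H(\hat u,v)\ge3/8$, and so $\mathbb P(\mathrm H(\hat u,v)\ge1/8)\ge1/4$. For some $v$, the excess risk is therefore at least $a/256\ge\Phi/512$ with probability at least $1/4>3e^{-t}$.

*Case 2: $a\le\gamma$.* Let $m=\lceil n/t\rceil$ and $M=N_\kappa\wedge m$. Let $k$ be the largest value that $M$ takes with positive probability. Then $k\le m\le n$ and $\rho_{k-1}>0$. Take $\Theta=\{-1,1\}$, and let $\nu_\pm$ have mean $\pm\beta$, where $\beta=1/(4\sqrt m)$. Define $\mathscr H=\{h_+,h_-\}$ by
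$$h_\pm=\frac\kappa2(1\mp g),\qquad g(x)=\sum_{j=1}^k\mathbb P(M=j)\sin\Big(j^{-1/2}\sum_{i<j}x_i\Big).$$
These functions take values in $[0,\kappa]$. If $x$ and $\bar x$ first differ at index $i$, only the terms with $j>i$ can differ. Hence
$$|h_\pm(x)-h_\pm(\bar x)|\le\kappa\,\mathbb P(M>i)\le\rho_i=\mathrm d(x,\bar x).$$
Also $\hat{\mathcal R}_n(\mathscr H)=\frac\kappa{2n}\mathbb E^\sigma|\sum_i\sigma_ig(Z_i)|\le\kappa/(2\sqrt n)\le r$. This proves (i).

Under $\nu_\pm$, Lemma 4.5 and (4.1) give
$$\mathrm{ex}(h_\mp)=\kappa\,\mathbb E[w_M(\beta)]\ge\frac{\kappa\beta}4\,\mathbb E\sqrt M=\frac{\Gamma_\kappa(m^{-1/2})}{16}\ge\frac\gamma{23}\ge\frac\Phi{46}.$$
Here we used $m\le2n/t$ if $t\le n$, and $\Gamma_\kappa(1)=\kappa$ if $t>n$.

By (4.6), the two sample laws $Q_\pm$ satisfy $\mathrm{KL}(Q_+,Q_-)\le6n\beta^2\le3t/8$. The Bretagnolle–Huber inequality [24, Chapter 2] states that $Q_+(A)+Q_-(A^c)\ge\frac12e^{-\mathrm{KL}(Q_+,Q_-)}$ for every event $A$. So under one of the two laws, $\mathcal A$ selects the wrong hypothesis with probability at least $\frac14e^{-3t/8}$. This exceeds $3e^{-t}$ for $t\ge4$, because $e^{5/2}>12$.

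In both cases, independent randomization of $\mathcal A$ leaves the divergences unchanged. ∎

*Proof of Corollary 2.4.* Here $\rho_j=\ell_F^j\le e^{-j/\tau}$ and $\mathbb EN_1=\tau$. Jensen's inequality in (4.1) gives $\Gamma(s)\le1\wedge s\sqrt\tau$.

For every $j\ge0$ we have $\Psi(r)\le\max\{r\sqrt j,\rho_j\}$. If $x=r\sqrt\tau\in(0,1]$, the choice $j=\lceil\tau\log(1/x)\rceil\le\tau\log(e/x)$ gives $\Psi(r)\le\psi(x)$. For other $x$ this bound is trivial. The probability bound now follows from Theorem 2.1 with $t=n\varepsilon^2/\tau$, and it is vacuous if $t<1$.

If $\ell_F\ge1/2$, then $\rho_j\ge e^{-2j/\tau}$. For $x\in(0,1]$, take $k=\lceil\frac\tau4\log(e/x)\rceil$. Then $r\sqrt k\ge\psi(x)/2$ and $\rho_{k-1}\ge\sqrt{x/e}\ge\psi(x)/2$. So $\Psi(r)\ge\psi(x)/2$, and monotonicity extends this to $x>1$. Finally, $k=\lceil\tau/4\rceil$ gives
$$\Gamma(s)\ge\rho_{k-1}(1\wedge s\sqrt k)\ge\tfrac14(1\wedge s\sqrt\tau).$$
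This proves (2.1), and optimality follows from Theorem 2.3. ∎
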